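# Minimum Response Time of Voltage Setpoint Tracking by Distributed Batteries in Radial Networks with Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast distributed battery energy storage systems (BESS) can reach new voltage setpoints with a given communication infrastructure. The setting is a linearised radial feeder with known parameters. Every bus has a private setpoint and one unsaturated controllable injection, and any subset of the lines may carry two-way links. Let $\ell$ be one plus the largest number of unlinked lines on a path. A linear controller reaches every setpoint profile exactly in $\ell$ steps, and no continuous controller does so in fewer. This yields the smallest set of links for every deadline. With $B$-bit meters and $m$-bit accuracy, the optimal time over all deterministic controllers is $\Theta(1+\ell m/B)$ on feeders of bounded degree, provided that $B$ exceeds an explicit threshold and the accuracy is no finer than the noise. The lower bound extends to dynamic regret. With $\ell/2$ in place of $\ell$, it also holds for joint active and reactive control under exact AC power flow, subject to a loading condition and with substation ripple in place of meter noise.

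*Keywords:* Distributed algorithms, voltage control, energy storage systems, response time, communication limits

## 1. Introduction

Transmission system operators (TSOs) increasingly request dynamic voltage support from distribution networks (DNs). Zhao, Parisio and Milanović [1] consider BESS that track setpoints at the interconnection points with the transmission network (TN). The service has a two-second deadline, and communication should be economical. Their controller exchanges data between all neighbouring units and comes with a dynamic regret bound. They leave the design of the communication network for further study. The underlying question is which deadlines can be met with which links, by any controller.

Existing approaches to voltage control do not answer this question. Decentralised rules [2–5] use only local voltages. The guarantees for their accelerated versions [5] scale with the square root of the condition number of the sensitivity matrix, and that number is at least the number of buses. Distributed rules [1, 6] exploit the sparse inverse of this matrix, and can operate with quantised or infrequent messages [7, 8]. Recent studies certify flexibility margins and droop designs for a prescribed communication pattern [9, 10]. The closest impossibility results [11, 12] show that certain classes of local rules fail in steady state. None of these studies bounds the response time of all controllers from below.

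The difficulty is that units can communicate through the grid itself. This possibility is classical in decentralised control [13, 14] and is known as power talk in microgrids [15]. In finite-time consensus, the diameter is a lower bound because information crosses one edge per step [16]. That argument is unavailable here. Every injection is felt at every bus at once, and each bus needs only one number, which is determined by its neighbours' setpoints.

*Main contribution*

It is shown that the longest path nevertheless determines the response time exactly. The lower bounds rest on one observation: if a controller succeeds, the voltage record of a single bus reveals every setpoint along a path. A matching controller is constructed for the linearised model with an unsaturated unit at every bus. The analysis then gives the optimal placement of links, the order-optimal time at finite meter resolution on feeders of bounded degree, and lower bounds for dynamic regret and for AC power flow.

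Several ingredients have precedents. Reconstructing voltages along a path is a closed-loop form of zero forcing [17], and revealing the setpoints one at a time follows converse proofs for interference channels [18]. For gradient iterations with a fixed diagonal scaling and no links, the exact lower bound reduces to the eigenvalue count of Leal-Duarte and Johnson [19]. The digit packing in Appendix D is a form of lattice alignment [20].

## 2. TN-DN Response Time Problem

Table 1 lists the main notation. Logarithms are in base 2.

Table 1: Variables and parameters

| | |
|---|---|
| $\pi(i)$, $\mathcal D_i$ | parent of bus $i$; buses downstream of $i$, including $i$ |
| $r_i$, $g_i=1/r_i$ | resistance and conductance between $i$ and $\pi(i)$ |
| $\bar r$, $\bar g$, $\chi$ | $\sum_i r_i$, $\sum_i g_i$, and $\chi=\bar r\bar g\ge N^2$ |
| $\kappa$ | largest number of children of a bus |
| $u$, $v$, $s$ | injections, resulting voltage changes, targets |
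| $\sigma$, $\Delta$ | target range and voltage band, $0<\sigma\le\Delta$ |
| $\eta$, $\epsilon$ | noise level and required accuracy |

### 2.1. Distribution network modelling

Buses $1,\dots,N$, with $N\ge2$, form a tree $\mathcal T$, and bus 1 is attached to the reference bus 0. Lines and paths are those of $\mathcal T$. Let $\mathbf 1_i$ be the indicator vector of $\mathcal D_i$, and let $d_i=e_i-e_{\pi(i)}$ with $e_0=0$. The linearised DistFlow model used in [1] is

$$v(t)=Ru(t),\qquad R=\sum_i r_i\mathbf 1_i\mathbf 1_i^T,\qquad L:=R^{-1}=\sum_i g_id_id_i^T. \tag{1}$$

Here $u$ is active power. For reactive control, reactances replace resistances. Since $\mathbf 1_j^Td_i=\delta_{ij}$,

$$v_i-v_{\pi(i)}=r_i\sum_{j\in\mathcal D_i}u_j,\qquad R\,g_id_i=\mathbf 1_i. \tag{2}$$

All entries of $R$ lie in $[r_1,\bar r]$. For identical lines, $\chi=N^2$.

### 2.2. Problem formulation

Bus $i$ knows its own target $s_i\in[-\sigma,\sigma]$, which is its setpoint minus its uncontrolled voltage. Loads are constant during the response. The objective is the tracking term of [1], without the operating cost.

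Some lines are *linked* by a two-way communication channel. The connected components formed by the linked lines are called *zones*. At each step $t=1,2,\dots$, linked neighbours exchange one message, the injections $u(t)$ are applied, and bus $i$ reads $v_i(t)+\nu_i(t)$, where $|\nu_i(t)|\le\eta$.

A controller *responds in $T$ steps with accuracy $\epsilon$* if, for all targets and all noise sequences,

$$\|v(t)\|_\infty\le\Delta\quad(t\le T),\qquad \|v(T)-s\|_\infty\le\epsilon. \tag{3}$$

The relevant parameter of the network is

$$\ell:=1+\max_{\text{paths}}\#\{\text{unlinked lines on the path}\}. \tag{4}$$

If every line is linked, then $\ell=1$ and the required injection $u^*=Ls$ can be applied at once. Without links, $\ell$ is the number of buses on a longest path.

## 3. Time-optimal TN-DN voltage control

### 3.1. Re-rooting framework

The controller works outwards from the centre of the network. A Doob transform moves the reference bus there. For a bus $o$, let $h=Re_o/R_{oo}$, whose entries lie in $[1/\chi,1]$. The matrix $\operatorname{diag}(h)L\operatorname{diag}(h)$ has off-diagonal entries $h_ih_jL_{ij}$. Its row sums vanish except at $o$, where the sum is $1/R_{oo}$.

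The local variables $v_i/h_i$ and $h_iu_i$ therefore obey (1) on the same tree, with the reference bus attached to $o$. Each resistance is multiplied by a factor in $[1,\chi^2]$, and the targets and noise by factors of at most $\chi$. Sections 3.2 and 3.3 use these variables.

Contracting every zone gives a tree whose longest path has $\ell$ vertices.

- If $\ell=2D+1$, there is one central zone, and $o$ is any of its buses.
- If $\ell=2D+2$, there are two central zones, joined by a line $(o,o')$.

The *level* of a bus is the distance from its zone to the nearest central zone, and lies in $\{0,\dots,D\}$. For $k\ge1$, the set $\mathcal H_k$ of *heads* consists of the buses of level $k$ whose parents have level $k-1$. Let $\Gamma_i$ be the sum of $g_a$ over the heads $a$ with $\pi(a)=i$.

### 3.2. Distributed algorithm design

Stage $k$ delivers $u_i^*$ to the buses of level $k$. Define

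$$x=R\sum_{a\in\mathcal H_{k+1}}g_as_ae_a,\qquad w=s-x,\qquad w_0=0.$$

On levels at most $k$ one has $Lx=0$, and so $Lw=u^*$. For $a\in\mathcal H_{k+1}$, (2) gives $x_a-x_{\pi(a)}=s_a$, and hence $w_{\pi(a)}-w_a=s_{\pi(a)}$. Every bus $i$ of level $k$ thus satisfies

$$u_i^*=\Gamma_is_i+\sum_{j\sim i,\ j\notin\mathcal H_{k+1}}g_{ij}(w_i-w_j). \tag{5}$$

Here $g_{ij}$ is the conductance between $i$ and $j$, and the reference bus counts as a neighbour of $o$.

The links supply all the values $w_j$ in (5), except the value at the parent of a head and the values across $(o,o')$. For $k\ge1$, consider the profile $y$ that equals $w$ on levels below $k$ and equals $w_{\pi(a)}+w_a$ on each $\mathcal D_a$, $a\in\mathcal H_k$. It is produced by the injections

$$(Ly)_i=\begin{cases}u_i^* & \text{on levels below }k-1,\\ u_i^*-\Gamma_iw_i & \text{on level }k-1,\\ g_iw_i & \text{for } i\in\mathcal H_k,\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

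Each of these is known locally after the earlier stages. Under this profile, all heads of level $k$ read their missing values simultaneously.

### 3.3. Distributed algorithm implementation

Every bus keeps a register for its estimate of $u_i^*$. For $k=0,\dots,D$, the following operations are performed. Buses not mentioned in a probe inject zero.

- **Upward probe.** Each $a\in\mathcal H_{k+1}$ injects $g_as_a$, and every bus sets $w_i$ to $s_i$ minus its reading. For $k=D$, this probe is omitted and $w=s$.
- **Downward probe**, if $k\ge1$. The buses inject (6), with their registers in place of $u^*$. Each $a\in\mathcal H_k$ subtracts $w_a$ from its reading to obtain $w_{\pi(a)}$. Each bus $c$ of level $k-1$ adds $\Gamma_c(\text{reading}-w_c)$ to its register.
- **Central probe**, if $k=0$ and $\ell$ is even. Buses $o$ and $o'$ inject $g_ow_o$ and $g_ow_{o'}$. Each subtracts its own contribution from its reading and obtains the other's value.
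- **Update.** The buses of level $k$ exchange $w_i$ over their links at the start of the next step, and fill their registers using (5).

Finally, every bus injects its register and holds it. All probes are multiplied by a small constant $\beta>0$, and their readings are divided by $\beta$. The correction at level $k-1$ is zero without noise. With noise, it prevents errors from being amplified between stages.

### 3.4. Response time analysis

A *chain* is a sequence of distinct buses $i_1,\dots,i_n$, in order along a path, such that the path arrives at each of $i_2,\dots,i_n$ by an unlinked line. The longest chain has $n=\ell$.

#### 3.4.1. Assumptions

The lower bounds allow a larger class of controllers than the constructions need.

**A.1** (lower bounds). The injections of a zone at step $t$ are arbitrary functions of its targets so far and of all earlier readings in the zone *and at adjacent buses*. The controller is deterministic unless stated otherwise. Where *$C$ bits of side messages* are allowed, any bus, or a fully informed coordinator, may also broadcast messages. Their complete transcript, including timing, takes at most $2^C$ values. Otherwise $C=0$.

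**A.2** (upper bounds). Every bus has a unit whose power and state-of-charge limits do not bind. The units share a clock and know the network parameters.

**Lemma 3.1.** *Suppose that A.1 holds. Let $i_1,\dots,i_n$ be a chain, with zero targets elsewhere, and let $h=Re_{i_n}/R_{i_ni_n}$. Write the noise as $\nu(t)=\xi(t)h+\nu^\perp(t)$, with $\xi(t)$ scalar, and put $z=v+\xi h$. Then the record $z_{i_k}(1),\dots,z_{i_k}(T)$ is a function of the record of $z_{i_1}$, the targets of $i_1,\dots,i_{k-1}$, the sequence $\nu^\perp$ and any side messages.*

**Theorem 3.1** (exact response time). *Consider model (1), with any line parameters and any set of links.*

*(i) Under A.2, the controller of Section 3.3 is linear. For an absolute constant $c_0$ and a suitable $\beta$, it satisfies*

$$\|v(t)\|_\infty\le\sigma+\chi^{c_0}\eta\quad(t\ge1),\qquad \|v(t)-s\|_\infty\le\chi^{c_0}\eta\quad(t\ge\ell).$$

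*In particular, $v(\ell)=s$ when $\eta=0$.*

*(ii) Under A.1 with $\eta=0$, every continuous controller that achieves $v(T)=s$ for all $s\in[-\sigma,\sigma]^N$ has $T\ge\ell$.*

Let $E_k$ be the set of lines that can be continued by a path of $k$ further lines beyond each of their two ends.

**Corollary 3.1** (communication design). *Under A.2, the least number of linked lines that permits exact tracking by a continuous controller in $T$ steps is*

$$|E_k|\quad\text{if }T=2k+1,\qquad \max\{|E_k|-1,0\}\quad\text{if }T=2k+2.$$

*It is attained by linking $E_k$, omitting any one line in the second case.*

A discontinuous controller can pack several targets into one reading, so its speed depends on the meter resolution. The construction for this case uses the following lemma. It lets the feeder imitate the same tree with other line resistances.

**Lemma 3.2.** *Let $R_\rho=\sum_i\rho_i\mathbf 1_i\mathbf 1_i^T$ with $|\rho_i|\le1$. Suppose that A.2 holds, that $\eta\le\Delta/14$, and that bus $i$ holds $u_i$, where $\|u\|_1\le U$ for a known $U$. In two steps, without messages and within the voltage band, every bus $i$ can obtain $(R_\rho u)_i$ with error at most $112\chi^2U\eta/\Delta$.*

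**Theorem 3.2** (finite resolution). *Consider model (1) with $\eta>0$.*

*(i) Under A.1 with $C$ bits of side messages, a response in $T$ steps with accuracy $\epsilon$ requires*

$$T\log\left\lceil\frac{\chi\Delta}{\eta}\right\rceil+C\ \ge\ \ell\,\log\left\lceil\frac{\sigma}{\epsilon+\eta}\right\rceil. \tag{7}$$

*(ii) Let $m=\log\lceil\sigma/\epsilon\rceil$ and $B=\log(\Delta/\eta)$. Suppose that A.2 holds, that $\eta\le\epsilon\le\sigma/4$, and that*

$$B\ge8\kappa m+16+6\log\chi. \tag{8}$$

*Then the least response time $T^*$ without side messages satisfies*

$$\max\Big\{1,\frac{\ell m}{4B}\Big\}\le T^*\le4+\frac{18\kappa\,\ell m}{B}.$$

**Remark 3.1.** Taking $C=0$, $\epsilon=O(\eta)$ and $\eta\to0$ in (7) gives $T\ge\ell$. The value $\ell$ is therefore also optimal among discontinuous controllers with bounded noise gain.

**Remark 3.2.** The lower bounds hold under any power or state-of-charge limits, since these only restrict the controller. Their proofs use only the buses of one chain. If accuracy is required only at $n$ interconnection points forming a chain, they hold with $n$ in place of $\ell$.

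For time-varying targets in $[-\sigma,\sigma]^N$ with $s(0)=0$, the best decision at each step has zero cost. The dynamic regret and the path length are

$$\mathrm{Reg}_T=\sum_{t=1}^T\|v(t)-s(t)\|_2^2,\qquad W_T=\sum_{t=1}^T\|s(t)-s(t-1)\|_1.$$

**Theorem 3.3** (dynamic regret). *Consider model (1).*

*(i) Let $0<\eta\le\sigma/10$ and $\bar B=\log(1+\chi^2\Delta/\eta)$. Suppose that $\tau=\lfloor\ell/(2\bar B)\rfloor\ge1$ and that $\tau$ divides $T$. There are random targets with $W_T\le W:=2\sigma\ell T/\tau$ such that every possibly randomised controller satisfying A.1 and the voltage band has*

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\sigma^2\ell T}{20}=\frac{\sigma\tau W}{40}.$$

*This holds for worst-case noise bounded by $\eta$, and also for independent $\mathcal N(0,\eta^2)$ meter noise.*

*(ii) Suppose that A.2 holds, that the noise is bounded by $\eta$, that $\epsilon\le\min\{\sigma/4,\Delta-\sigma\}$, and that $B'=\log(\epsilon/\eta)$ satisfies (8). Then a controller respecting the band achieves*

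$$\mathrm{Reg}_T\le8NT\epsilon^2+8\sigma\Big(4+\frac{18\kappa\,\ell m}{B'}\Big)W_T.$$

The last result removes the linearisation. Let $Z$ be defined as $R$ in (1), but with the complex line impedances, and let $\hat Z$ be defined with their moduli. The phasors $V$ and the net complex injections $S$, including fixed loads, satisfy

$$V_i=V_0+\sum_jZ_{ij}\overline{S_j/V_j}. \tag{9}$$

**A.3** (AC model). Every admissible injection satisfies $\max_i\sum_j\hat Z_{ij}|S_j|\le0.1$ p.u. The substation voltage $V_0(t)$ varies arbitrarily in $[1-\eta,1+\eta]$, where $0<\eta\le0.05$. The network operates at the solution with $|V_i-1|\le0.2$. The readings in A.1 are exact voltage magnitudes and the exact power flows on the lines incident to the zone.

**Theorem 3.4** (AC power flow). *Suppose that A.1 and A.3 hold, with both active and reactive control, arbitrary R/X ratios and $C$ bits of side messages. Let $i_1,\dots,i_n$ be a chain directed towards the substation; one exists with $n\ge(\ell+1)/2$. Let its setpoints range independently over intervals of half-width $\sigma$. If a controller always keeps the voltage magnitudes in $[1-\Delta,1+\Delta]$ and meets these setpoints within $\epsilon$ at step $T$, then*

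$$T\log(1+2\Delta/\eta)+C\ge n\log\lceil\sigma/\epsilon\rceil.$$

## 4. Case study

The figures in this section are evaluations of the theorems, not simulations.

### 4.1. Static operating condition

In the usual numbering of the 33-bus feeder, bus 1 is the substation and buses 2–18 form the main line. The laterals 19–22, 23–25 and 26–33 are attached at buses 2, 3 and 6. Without links, $\ell=21$.

At the 0.1 s sampling interval of [1], the deadline allows 20 steps. Exact tracking at every bus therefore needs communication, and a single link between buses 7 and 8 suffices. Table 2 follows from Corollary 3.1.

Table 2: Least number of links on the 33-bus feeder

| Steps | 1 | 2 | 5 | 10 | 15 | 20 | 21 |
|---|---|---|---|---|---|---|---|
| Links | 31 | 30 | 23 | 15 | 7 | 1 | 0 |

At coarse accuracy, the lower bound matters only on long feeders. Consider an unlinked path of 1000 buses with identical lines, with $\Delta/\eta=10^3$, $\eta\le\sigma/100$ and $\epsilon=\sigma/10$. By (7), this 90% response takes at least 111 steps. Completing it in 20 steps requires more than 2700 bits of side messages.

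### 4.2. Dynamic operating condition

On the same path, Theorem 3.3 applies with $\tau=10$. If the targets are redrawn every ten steps, every communication-free controller that respects the band incurs, in expectation, at least one twentieth of the cost of doing nothing. With all lines linked, $u(t)=Ls(t)$ has zero cost.

## 5. Conclusion

On a linearised radial feeder with an unsaturated unit at every bus, the least time for exact tracking by a continuous controller is one plus the largest number of unlinked lines on a path. The same quantity determines the optimal placement of links and governs the bounds for finite resolution, dynamic regret and AC power flow. The constructions require known parameters, and loads that are constant during the response. Matching constructions under saturation or AC power flow remain open.

## Appendix A. Proof of Lemma 3.1

The case $k=1$ is trivial. For $k\ge2$, delete the unlinked line $(j,i_k)$ by which the path arrives at $i_k$, and let $A$ be the component containing $j$. This set is a union of zones. It contains $i_1,\dots,i_{k-1}$ and no other bus of the chain. Its controllers use readings only from $A\cup\{i_k\}$, and these readings are entries of $z+\nu^\perp$.

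Since $i_n\notin A$, one has $Lh=0$ on $A$. Therefore $Lz=u$ on $A$, that is,

$$z_A(t)=L_{AA}^{-1}u_A(t)+z_{i_k}(t)\,g_{ji_k}L_{AA}^{-1}e_j. \tag{A.1}$$

The matrix $L_{AA}$ is positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse is therefore entrywise positive.

Suppose that $z$ has been reconstructed on $A\cup\{i_k\}$ before step $t$. The control laws then determine $u_A(t)$. Row $i_1$ of (A.1) determines $z_{i_k}(t)$, and the remaining rows determine $z_A(t)$. Induction on $t$ proves the lemma. ∎

## Appendix B. Proof of Theorem 3.1

*(i)* There are $D$ upward probes, $D$ downward probes, one central probe if $\ell$ is even, and the final step. The total is $\ell$. Without noise, (5) and (6) show by induction on $k$ that the registers equal $u^*$.

For the effect of noise, work in the re-rooted network and let $\eta'$ bound the noise in the rescaled readings. Call an injection error *fresh* if its $1$-norm is $O(\bar g\eta')$. A fresh error changes every voltage by $O(\chi\eta')$. The upward probes are injected exactly, so every computed $w_i$ has error at most $\eta'$. The register error after stage 0 is therefore fresh.

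Before stage $k\ge1$, let $\delta$ be the register error on levels below $k$, extended by zero, and let $\mathcal E=R\delta$. By (2), $\mathcal E$ is constant on $\mathcal D_a\cup\{\pi(a)\}$ for every $a\in\mathcal H_k$. The downward probe produces the voltage $y+F$, where

$$F=\mathcal E+Rf,$$

the vector $f$ is fresh, and $|f_a|\le g_a\eta'$. No other bus of $\mathcal D_a$ injects, so (2) gives $|F_a-F_{\pi(a)}|\le\eta'$.

Up to a fresh vector, head $a$ acquires the register error $-g_aF_{\pi(a)}$, and the correction at its parent contributes $+g_aF_{\pi(a)}$. All other new errors are fresh. Thus

$$\delta^{\rm new}=\delta-\sum_{a\in\mathcal H_k}F_{\pi(a)}\,g_ad_a+\text{fresh},$$

and (2) yields

$$\mathcal E^{\rm new}=\mathcal E-\sum_{a\in\mathcal H_k}\mathcal E_{\pi(a)}\mathbf 1_a+O(\chi\eta').$$

The first two terms together equal $\mathcal E$ on levels below $k$ and zero elsewhere. Each stage therefore increases $\|\mathcal E\|_\infty$ by at most $O(\chi\eta')$. The final voltage error is $O(N\chi\eta')$.

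Now return to the original variables, using Section 3.1 and $\chi\ge N^2\ge4$. For an absolute constant $c_1$, the final error is at most $\chi^{c_1}\eta/\beta$. The noise-free probe voltages are bounded by a fixed power of $\chi$ times $\beta\sigma$. After enlarging $c_1$, the actual probe voltages are thus at most $\chi^{c_1}(\beta\sigma+\eta)$. Take $\beta=\chi^{-c_1}$ and $c_0=2c_1$.

*(ii)* Take a chain of length $\ell$, and set all targets to zero except $s_{i_2},\dots,s_{i_\ell}$. The map

$$(s_{i_2},\dots,s_{i_\ell})\mapsto\big(v_{i_1}(1),\dots,v_{i_1}(T-1)\big)$$

is continuous. Since $v_{i_1}(T)=0$, its value gives the whole record of $i_1$. Lemma 3.1 then recovers $s_{i_k}=v_{i_k}(T)$ for $k=2,\dots,\ell$ in turn, so the map is injective. By invariance of domain, an open subset of $\mathbb R^{\ell-1}$ has no continuous injection into a Euclidean space of lower dimension. Hence $T\ge\ell$. ∎

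## Appendix C. Proof of Corollary 3.1

By Theorem 3.1, the requirement is that every path contain at most $T-1$ unlinked lines. On any path, only the first $k$ and the last $k$ lines can lie outside $E_k$. The stated designs are therefore sufficient.

For necessity, suppose that $E_k\neq\emptyset$. A line between two lines of $E_k$ belongs to $E_k$, so $E_k$ is a subtree. Let $j$ be its number of leaves, and extend each leaf outwards by a path of $k$ lines. The resulting subtree has $j$ leaves and $|E_k|+jk$ lines.

Contracting its linked lines gives a tree with at most $j$ leaves and diameter at most $T-1$. Every edge of this tree, apart from a possible central edge, lies on a path from a leaf to the centre. The tree thus has at most $jk$ edges if $T=2k+1$, and at most $jk+1$ if $T=2k+2$. At least $|E_k|$ lines, respectively $|E_k|-1$ lines, were therefore linked. ∎

## Appendix D. Proofs of Lemma 3.2 and Theorem 3.2

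*Proof of Lemma 3.2.* Define $\phi_0=0$ and $\phi_i=g_i\rho_i-\phi_{\pi(i)}$, and let $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_N)$. The matrices $L\Phi+\Phi L$ and $L_\rho=\sum_ig_i^2\rho_id_id_i^T$ have the same off-diagonal entries. Hence $\Psi=L_\rho-L\Phi-\Phi L$ is diagonal. By (2),

$$R_\rho=RL_\rho R=\Phi R+R\Phi+R\Psi R. \tag{D.1}$$

Moreover, $|\phi_i|\le\bar g$ and $\sum_i|\Psi_{ii}|\le6\bar g^2$.

First inject $\alpha u$, where $\alpha=\Delta/(14\bar rU)$. The readings $x$ satisfy $\|x\|_\infty\le\Delta/7$. Next inject $(\alpha\Phi u+\Psi x)/(\chi\bar g)$, and call the readings $y$. The voltages in this step are at most $\Delta/(14\chi)+6\Delta/7\le\Delta$. By (D.1), the locally available vector $(\Phi x+\chi\bar g\,y)/\alpha$ differs from $R_\rho u$ in each entry by at most

$$(\bar g+6\chi\bar g+\chi\bar g)\,\eta/\alpha\le112\chi^2U\eta/\Delta.\qquad∎$$

*Proof of Theorem 3.2(i).* Take a chain of length $\ell$ and let $K=\lceil\sigma/(\epsilon+\eta)\rceil$. If $K=1$, there is nothing to prove. Otherwise, let each target on the chain take one of $K$ equally spaced values from $-\sigma$ to $\sigma$, and set the other targets to zero. The spacing exceeds $2(\epsilon+\eta)$.

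Fix $\lceil\chi\Delta/\eta\rceil$ points such that every element of $[-\Delta,\Delta]$ is within $\eta/\chi$ of one of them. Since $h_{i_1}\ge1/\chi$, at each step some $\xi(t)\in[-\eta,\eta]$ places $z_{i_1}(t)$ on one of these points. The noise $\nu(t)=\xi(t)h$ is admissible because $\|h\|_\infty=1$.

Suppose that two different target vectors give the same record of $z_{i_1}$ and the same side messages. Let $i_k$ be the first bus at which they differ. By Lemma 3.1, both give the same $z_{i_k}(T)$. This number is within $\epsilon+\eta$ of both targets, which contradicts the spacing. Hence $K^\ell\le2^C\lceil\chi\Delta/\eta\rceil^T$. ∎

*Proof of Theorem 3.2(ii).* The hypotheses give $\log\lceil\sigma/(\epsilon+\eta)\rceil\ge m/2$ and $\log\lceil\chi\Delta/\eta\rceil\le2B$. The lower bound follows from (7).

For the upper bound, split $[-\sigma,\sigma]$ into $M=\lceil\sigma/\epsilon\rceil$ equal cells. Let $\mu_i\in\{0,\dots,M-1\}$ index the cell containing $s_i$, and let $\hat s_i$ be its midpoint. It suffices for every bus to learn its neighbours' indices, because a final injection $L\hat s$ then achieves (3). Linked neighbours exchange their indices directly.

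Set $Q=M^\kappa$ and $H=\lceil B/(6\kappa m)\rceil$. Condition (8) implies

$$256\,\chi^3Q^{3H+1}\le\Delta/\eta. \tag{D.2}$$

Use the original root, and call $a\ne1$ a head if the line to its parent is unlinked. Let $\lambda(i)\le\ell-1$ count the unlinked lines between bus 1 and bus $i$. The heads are served in $\lceil(\ell-1)/H\rceil$ groups, with offsets $k_0=0,H,2H,\dots$. For a given group, write $j(i)=\lambda(i)-k_0$.

*From heads to parents.* Give the children of each bus distinct labels $\iota(a)\in\{0,\dots,\kappa-1\}$. Put $\theta_a=\mu_aM^{\iota(a)}$ for heads with $1\le j(a)\le H$, and $\theta_a=0$ for all other buses. Apply Lemma 3.2 with $U=\chi Q^{H+1}$ and

$$u_a=Q^{j(a)}\theta_a,\qquad \rho_i=\begin{cases}Q^{-3j(i)}&\text{if }0\le j(i)<H,\\0&\text{otherwise.}\end{cases}$$

Let $f_i=\sum_{a\in\mathcal D_i}u_a$. Then $X_i:=(R_\rho u)_i$ is the sum of $\rho_cf_c$ over $i$ and its ancestors $c$. For a bus $i$ with $0\le j=j(i)<H$, the number $f_i/Q^j$ is an integer, and

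$$f_i/Q^j\equiv\theta_i+QF_i\pmod{Q^2},\qquad F_i:=\sum_{a\in\mathcal D_i,\ j(a)=j+1}\theta_a. \tag{D.3}$$

In particular, $\rho_if_i\in Q^{-2j}\mathbb Z$. Every $X_i$ thus lies in $Q^{-2H}\mathbb Z$, and by (D.2) it is recovered exactly by rounding.

If $i$ is a head or bus 1, its ancestors contribute multiples of $Q^{2-2j}$, so

$$Q^{2j}X_i\equiv f_i/Q^j\pmod{Q^2}.$$

Otherwise the line to its parent is linked, and both ends can compute $Q^{2j}(X_i-X_{\pi(i)})=f_i/Q^j$.

By (D.3), one exchange of the values $X$ therefore gives each bus $i$ its own $F_i$, and $F_c$ for each linked child $c$, modulo $Q$. Subtraction gives the sum of $\theta_a$ over its unlinked children, modulo $Q$. This sum lies in $[0,Q)$, and its base-$M$ digits are the required indices. Each group takes two steps.

*From parents to heads.* This part begins after all groups have completed the first part. Put $\zeta_i=Q^{j(i)}\mu_i$ if $0\le j(i)<H$, and $\zeta_i=0$ otherwise. Define

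$$Y_i=\zeta_i+\sum_{\text{heads }a:\ i\in\mathcal D_a}\zeta_{\pi(a)},\qquad Y_0=0.$$

The difference $Y_i-Y_{\pi(i)}$ equals $\zeta_i$ for a head or bus 1, and $\zeta_i-\zeta_{\pi(i)}$ otherwise. Both ends of each line know it. The buses can therefore inject $\Delta Q^{-H}LY$.

Each $Y_i$ is an integer in $[0,Q^H)$ whose terms occupy different base-$Q$ digits. The band is respected, and by (D.2) every $Y_i$ is read exactly. A head $a$ with $1\le j(a)\le H$ finds $\mu_{\pi(a)}$ in digit $j(a)-1$. Each group takes one step.

The total time is $1+3\lceil(\ell-1)/H\rceil\le4+18\kappa\ell m/B$. ∎

## Appendix E. Proof of Theorem 3.3

*(i)* Take a chain of length $\ell$ and divide time into epochs of length $\tau$. In each epoch, each bus of the chain receives an independent uniform target $\pm\sigma$. All other targets are zero, so $W_T\le W$.

Let $\Omega$ consist of $\nu^\perp$ and the random seed of the controller. In both noise models below, $\Omega$ is independent of the targets and

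$$I(s;z_{i_1}\mid\Omega)\le T\bar B, \tag{E.1}$$

where $s$ and $z_{i_1}$ denote whole sequences.

For bounded noise, use the rounding from the proof of Theorem 3.2(i), with $\nu^\perp=0$. The record then takes at most $2^{T\bar B}$ values.

For Gaussian noise, take $\xi=h^T\nu/\|h\|_2^2$. This variable is independent of $\nu^\perp$, and $\xi h_{i_1}$ has variance $\varsigma^2\ge\eta^2/(N\chi^2)$. Each $z_{i_1}(t)$ has second moment at most $\Delta^2+\varsigma^2$. Given $s$, $\Omega$ and all earlier noise, it is Gaussian with variance $\varsigma^2$. Each step thus contributes at most $\frac12\log(1+\Delta^2/\varsigma^2)\le\bar B$ to (E.1).

The chain rule, the independence of the targets and Lemma 3.1 give

$$I(s;z_{i_1}\mid\Omega)=\sum_kI\big(s_{i_k};z_{i_1},s_{i_1},\dots,s_{i_{k-1}},\Omega\big)\ge\sum_kI(s_{i_k};z_{i_k}).$$

Guess each of the $\ell T/\tau$ signs from the sign of the corresponding epoch sum of $z_{i_k}$. Let $p$ be the average error probability. By Fano's inequality and the concavity of the binary entropy $H_2$,

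$$\frac{\ell T}{\tau}\big(1-H_2(p)\big)\le T\bar B\le\frac{\ell T}{2\tau}.$$

Hence $p\ge0.11$. A wrong guess implies that $(z_{i_k}-s_{i_k})^2$ sums to at least $\tau\sigma^2$ over the epoch. Also, $\mathbb E(z_{i_k}-v_{i_k})^2\le\eta^2$ at each step. Minkowski's inequality now yields

$$\mathbb E\,\mathrm{Reg}_T\ge(\sqrt{0.11}-0.1)^2\sigma^2\ell T\ge\sigma^2\ell T/20.$$

*(ii)* Repeat the scheme of Appendix D in cycles, with probe band $\epsilon$ in place of $\Delta$. A cycle has length $T_c\le4+18\kappa\ell m/B'$. It samples the targets at its start and installs their quantised values at its end. The probes are added to the installed injection, and each bus subtracts its installed voltage from its readings.

At every step, $\|v(t)\|_\infty\le\sigma+\epsilon\le\Delta$, and $\|v(t)-s(t')\|_\infty\le2\epsilon$ for some $t'\ge0$ with $0\le t-t'<2T_c$. Therefore

$$\|v(t)-s(t)\|_2^2\le8N\epsilon^2+4\sigma\|s(t)-s(t')\|_1.$$

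When this is summed over $t$, each increment of $s$ is counted at most $2T_c$ times. ∎

## Appendix F. Proof of Theorem 3.4

Every path splits into at most two parts directed towards the substation. One part contains at least half of the unlinked lines, which gives a chain with $n\ge(\ell+1)/2$.

The operating point is handled by a fixed-point argument, as in [21]. On the polydisc $|V_i-1|\le0.2$, the right-hand side of (9) is within $0.05+0.1/0.8<0.2$ of 1. It is a contraction in the maximum norm, with constant $\gamma=0.1/0.64$. The operating point therefore exists, is unique and depends continuously on $V_0$.

*Reconstruction.* Let $A$ be as in Appendix A. Because of the direction of the chain, $A=\mathcal D_j$ for a child $j$ of $i_k$. Consider two operating points with the same injections on $A$ and the same $|V_{i_1}|$. Rotate one of them so that they agree at $i_1$.

Suppose that they agree at a bus $c\in A$. For $i\in\mathcal D_c$, both satisfy

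$$V_i=V_c+\sum_{a\in\mathcal D_c}(Z_{ia}-Z_{cc})\overline{S_a/V_a},$$

and all moduli are at least $0.8$. Their largest difference on $\mathcal D_c$ is thus at most $\gamma$ times itself, so it is zero. The currents in the line above $c$ then agree, and so do the voltages at $\pi(c)$.

Moving upwards from $i_1$ shows that the two operating points agree on $A\cup\{i_k\}$. All readings are invariant under rotation. The induction of Appendix A therefore shows that the record of $|V_{i_k}|$ is determined by the record of $|V_{i_1}|$, the earlier setpoints of the chain and the side messages.

*Rounding.* Fix the injections, and let $V^\pm$ be the solutions for $V_0=1\pm\eta$. The contraction estimate gives

$$|V_{i_1}^+-V_{i_1}^--2\eta|\le\frac{2\eta\gamma}{1-\gamma}<0.38\,\eta.$$

On the disc $|V-1|\le0.2$, the gradient of the modulus is a unit vector with real part at least $0.97$. Hence

$$|V^+_{i_1}|-|V^-_{i_1}|\ge1.94\,\eta-0.38\,\eta>\eta.$$

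By continuity, at every step some admissible $V_0(t)$ places $|V_{i_1}(t)|$ in $\eta\mathbb Z$. At most $1+2\Delta/\eta$ such values lie in the voltage band.

*Counting.* Give each setpoint of the chain $\lceil\sigma/\epsilon\rceil$ possible values, spaced more than $2\epsilon$ apart. As in the proof of Theorem 3.2(i), distinct setpoint vectors give distinct pairs of record and side messages. Consequently

$$\lceil\sigma/\epsilon\rceil^n\le2^C(1+2\Delta/\eta)^T.\qquad∎$$
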